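\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{\LARGE \bf
A direct proof of the Festa--Vinter decomposition theorem\\ for games with many pursuers
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The state dimension of a pursuit-evasion game grows with the number of pursuers, and its Hamilton-Jacobi-Isaacs equation soon becomes too large to solve. For games in which every pursuer is faster than the evader, Festa and Vinter showed that the value function is the minimum of the values attached to the individual capture sets, provided the Hamiltonian satisfies a convexity inequality on the limiting supergradients of the minimizing values. Their proof rests on two substantial results: the max rule of nonsmooth analysis and a uniqueness theorem for viscosity solutions. We prove the theorem, under the same hypotheses, without either. Starting from the standard fact that the values are viscosity solutions, we minimize one explicit function and pass to the limit in its first order conditions. Two examples illustrate the role of the convexity condition.
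\end{abstract}

\section{Introduction}

Pursuit and evasion have been central to the theory of differential games since its beginnings; see the monographs of Isaacs \cite{I65} and of Krasovskii and Subbotin \cite{KS88} and, for several pursuers, the early paper of Pshenichnyi \cite{P76}. Dynamic programming relates the value of such a game to a Hamilton-Jacobi-Isaacs (HJI) equation \cite{BCD97,BFS99}. Each pursuer adds state variables to this equation, which makes it desirable to assemble the value from those of smaller games.

Festa and Vinter \cite[Thm.~3.1]{FV13} gave a criterion for doing so. They split the target into one piece for each pursuer, and showed that the value is the minimum of the values for the pieces when the pursuers are faster than the evader and a restricted convexity condition (C) holds. In \cite{FV16} they treated more general equations and a weaker condition, and Festa \cite{F14} applied the result to parallel computation. Decompositions of a different kind, for tasks made up of successive stages, have recently been studied by Hirsch, Sharpless and Herbert \cite{HSH26}.

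The proofs known to us, those of \cite{FV13}, \cite[Prop.~2.2]{FV16} and \cite[Thm.~2.1]{F14}, share one plan. The minimum is shown to be a supersolution. It is then shown to be a subsolution by means of the max rule for limiting subdifferentials \cite[Thm.~5.5.2]{V00}, which supplies the convex combination appearing in (C). Finally, uniqueness of viscosity solutions identifies it with the value. Nearly all of the work lies inside the max rule and the uniqueness theorem.

Our approach is to compare the value with all the partial values at once. Each partial value receives its own copy of the state variable, and the resulting differences are joined in a sum of exponentials. At a minimizer of this sum the supergradients are explicit, and the weights required by (C) are just the normalized terms of the sum. For one pursuer this is the usual proof of the comparison principle. For many pursuers the only additional point is that the weights of the non-minimizing values tend to zero, which takes one line. Thus the whole theorem is obtained for about the effort formerly spent on uniqueness alone, and no subdifferential calculus is needed.

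The devices that we combine are classical. Doubling of variables in Hamilton-Jacobi theory is due to Crandall and Lions \cite{CL83}, and penalization at infinity is a standard companion to it \cite{BCD97}. The use of one variable for each function underlies the fuzzy sum rules of Borwein and Zhu \cite{BZ96}, who also deduce comparison results from them; for the related calculus of envelopes see Ledyaev and Treiman \cite{LT12}. The log-exponential approximation of a maximum can be found in \cite[Ch.~1]{RW98}.

\section{The pursuit-evasion game and its Hamilton-Jacobi-Isaacs equation}

We work in the setting of \cite{FV13}. The state is $y=(y_1,\ldots,y_m)\in\R^N$, $N=nm$, where $y_i\in\R^n$ is the displacement from pursuer $i$ to the evader. It evolves by $y'=f(y,a,b)$, where
\begin{equation}\label{dyn}
f_i(y,a,b)=-g_i(y)a_i+h_i(y)b+l_i(y)
\end{equation}
for $i=1,\ldots,m$. The controls $a_i(.)$ of the pursuers and $b(.)$ of the evader are measurable, take values in $\R^n$, and satisfy $|a_i|\le\rho_a$, $|b|\le\rho_b$. The standing hypothesis expresses the speed advantage of the pursuers.
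\medskip

\noindent
(H): $g_i,h_i:\R^N\to[0,\infty)$ and $l_i:\R^N\to\R^n$ are Lipschitz, and for all $x$ and $i$
$$
\rho_a g_i(x)-\rho_b h_i(x)-|l_i(x)|>0 .
$$

The target is a union $\T=\T_1\cup\dots\cup\T_m$ of closed sets. The choice made in \cite{FV13} is
\begin{equation}\label{target}
\T_i=\{y\in\R^N:|y_i|\le r\},\qquad r\ge 0,
\end{equation}
but the shape of the sets will play no part. For a closed set $S$, let $t^S_x(a,b)\in[0,\infty]$ be the first time at which the trajectory from $x$ meets $S$. With $\psi(t)=1-e^{-t}$ and $\psi(\infty)=1$, the value for the target $S$ is
$$
V_S(x)=\inf_{\alpha}\,\sup_{b}\,\psi\big(t^S_x(\alpha[b],b)\big).
$$
Here $\alpha$ ranges over the non-anticipative strategies of the pursuers: for each $t$, the control $\alpha[b]$ on $[0,t]$ depends only on $b$ on $[0,t]$. (In \cite{FV13} the value is also expressed through strategies of the evader; we need only the formula above.)

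The Hamiltonian $H(x,p)=\min_b\max_a\{-f\cdot p\}-1$ equals
\begin{multline*}
\rho_a\sum_i g_i(x)|p_i|-\rho_b\Big|\sum_i h_i(x)p_i\Big|\\
-\sum_i l_i(x)\cdot p_i-1 ,
\end{multline*}
and is continuous. Put $\langle x\rangle=(1+|x|^2)^{1/2}$. Since the data are Lipschitz, $|f(x,a,b)|\le K\langle x\rangle$ for some constant $K$, whence
\begin{equation}\label{growth}
|H(x,p)-H(x,q)|\le K\langle x\rangle\,|p-q| .
\end{equation}

The Fr\'echet superdifferential $D^+V(x)$ consists of the vectors $p$ with $V(z)\le V(x)+p\cdot(z-x)+o(|z-x|)$ as $z\to x$. The subdifferential $D^-V(x)$ is defined by the reverse inequality. Two facts are immediate. If $\phi$ is smooth and $V-\phi$ has a maximum (minimum) at $x$, then $D\phi(x)$ lies in $D^+V(x)$ (in $D^-V(x)$). If $V$ is $L$-Lipschitz near $x$, the elements of $D^+V(x)$ have norm at most $L$.

We take the same starting point as \cite{FV13}, less the assertions of uniqueness and uniform continuity.
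\medskip

{\it Under (H), for every closed set $S$, the function $V=V_S$ takes values in $[0,1]$, vanishes on $S$ and is locally Lipschitz. It solves the HJI equation outside $S$ in the viscosity sense: for $x\notin S$,}
\begin{align}
V(x)+H(x,p)&\le 0\quad\text{for all }p\in D^+V(x),\label{sub}\\
V(x)+H(x,p)&\ge 0\quad\text{for all }p\in D^-V(x).\label{super}
\end{align}

To see the Lipschitz property, take $x\ne x'$ in a closed ball, let $c>0$ be a lower bound there for the quantities in (H), and put $\nu=(x'-x)/|x'-x|$. The strategy $a_i=(h_ib+l_i-c\nu_i)/g_i$ is admissible and moves the state along the segment from $x$ to $x'$ at speed $c$. As $\psi(s+t)\le s+\psi(t)$, this gives $V(x)\le V(x')+|x-x'|/c$. That a continuous value satisfies \eqref{sub} and \eqref{super} is the basic dynamic programming theorem for these games; see \cite{BS89,BFS99} and \cite[Ch.~VIII]{BCD97}. It is the only result that we quote.

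\section{The decomposition theorem for the $m$ pursuer problem}

Write $u=V_{\T}$ and $u_i=V_{\T_i}$. Define the lower envelope and its set of active indices by
$$
w(x)=\min_i u_i(x),\qquad I(x)=\{i:u_i(x)=w(x)\}.
$$

\begin{theorem}[Festa and Vinter]\label{main}
Assume (H) and the following condition.
\smallskip

\noindent
(C): whenever $x\notin\T$, and $\xi^i\in\partial^Lu_i(x)$ and $\lambda_i\ge0$ are given for $i\in I(x)$ with $\sum_{i\in I(x)}\lambda_i=1$,
\begin{equation}\label{C}
H\Big(x,\sum_{i\in I(x)}\lambda_i\xi^i\Big)\le\sum_{i\in I(x)}\lambda_iH(x,\xi^i).
\end{equation}
Then $u=\min\{u_1,\ldots,u_m\}$ on $\R^N$.
\end{theorem}
\medskip

\begin{remark}
The limiting superdifferential $\partial^Lu_i(x)$ is the set of limits of sequences $p^{(k)}\in D^+u_i(x^{(k)})$ with $x^{(k)}\to x$. We use nothing about it beyond this definition.
\end{remark}
\medskip

\noindent{\it Proof of Theorem \ref{main}.}
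A trajectory meets $\T$ no later than it meets $\T_i$, so $u\le w$. For the opposite inequality, fix $x_0\in\R^N$ and $\delta>0$, and put $v(x)=u(x)+\delta\log\langle x\rangle$.
\smallskip

\noindent{\it Step 1: minimization.}
For $k=1,2,\ldots$ and $x,z^1,\ldots,z^m$ in $\R^N$, define
\begin{gather*}
E_i=v(x)-u_i(z^i)+k|z^i-x|^2,\\
\Phi_k(x,z^1,\ldots,z^m)=\frac1k\log\sum_{i=1}^m e^{kE_i}.
\end{gather*}
For every $i$ we have $\Phi_k\ge E_i\ge\delta\log\langle x\rangle+|z^i-x|^2-1$, so $\Phi_k$ attains its minimum. From now on $(x,z^1,\ldots,z^m)$ is a minimizer; its dependence on $k$ is not displayed. Comparison with the point $(x_0,\ldots,x_0)$ gives, for every $i$,
\begin{equation}\label{bound}
E_i\le v(x_0)-w(x_0)+\frac{\log m}{k}.
\end{equation}
In particular the minimizers are bounded independently of $k$. Set
$$
\xi^i=2k(z^i-x),\qquad \lambda_i=\frac{e^{kE_i}}{\sum_j e^{kE_j}} .
$$
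The variable $z^i$ occurs only in $E_i$, so it maximizes $u_i(.)-k|.-x|^2$. As a function of $x$, $\Phi_k$ is $v$ plus a smooth function, whose gradient at the minimizer is $-\sum_i\lambda_i\xi^i$. Hence
\begin{equation}\label{first}
\xi^i\in D^+u_i(z^i),\quad
\sum_i\lambda_i\xi^i-\frac{\delta x}{\langle x\rangle^2}\in D^-u(x).
\end{equation}

\noindent{\it Step 2: passage to the limit.}
The $\xi^i$ are bounded, because the $u_i$ are locally Lipschitz. Along a subsequence, then, $(x,\xi^i,\lambda_i)\to(\bar x,\bar\xi^i,\bar\lambda_i)$ for all $i$. Since $k|z^i-x|^2=|\xi^i|^2/(4k)\to0$, we get
$$
z^i\to\bar x,\quad \bar\xi^i\in\partial^Lu_i(\bar x),\quad E_i\to v(\bar x)-u_i(\bar x).
$$
Pick $j\in I(\bar x)$. If $i\notin I(\bar x)$, then $E_i-E_j$ has a negative limit, so $\lambda_i\le e^{k(E_i-E_j)}\to0$. Thus the $\bar\lambda_i$ are convex weights supported on $I(\bar x)$. Also, \eqref{bound} for the index $j$, together with $v\ge u$, yields
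\begin{equation}\label{transfer}
w(x_0)-v(x_0)\le w(\bar x)-u(\bar x).
\end{equation}

\noindent{\it Step 3: use of (C).}
We claim that $w(\bar x)-u(\bar x)\le K\delta$. If $\bar x\in\T$, both functions vanish there. Otherwise $x$ and all the $z^i$ lie outside $\T$ for large $k$. Insert \eqref{first} in \eqref{sub} and \eqref{super}, remove the term $\delta x/\langle x\rangle^2$ by \eqref{growth}, and let $k\to\infty$:
\begin{gather*}
u_i(\bar x)+H(\bar x,\bar\xi^i)\le0,\\
u(\bar x)+H\Big(\bar x,\sum_i\bar\lambda_i\bar\xi^i\Big)\ge-K\delta .
\end{gather*}
Only active indices carry weight, so (C) gives
\begin{equation}\label{chain}
\begin{split}
-u(\bar x)-K\delta&\le H\Big(\bar x,\sum_i\bar\lambda_i\bar\xi^i\Big)\\
&\le\sum_i\bar\lambda_iH(\bar x,\bar\xi^i)\le-w(\bar x),
\end{split}
\end{equation}
as claimed. By \eqref{transfer},
$$
w(x_0)\le u(x_0)+\delta\big(K+\log\langle x_0\rangle\big).
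$$
Letting $\delta\to0$ completes the proof. \hfill$\square$
\bigskip

\begin{remark}
Condition (C) enters only in \eqref{chain}. The proof therefore applies equally when \eqref{C} is replaced by the weaker requirement
$$
w(x)+H\Big(x,\sum_{i\in I(x)}\lambda_i\xi^i\Big)\le0,
$$
which is condition (E) of \cite{FV16}. The proof does rely on the zeroth order term in \eqref{sub} and \eqref{super}, and we make no claim about the undiscounted equations also considered in \cite{FV16}.
\end{remark}

\section{Examples}

We close with two known games on the line, adapted from \cite{FV13} and \cite[Sec.~3.3]{FV16}, which show what (C) admits and what it excludes. In both, $n=1$, $\rho_a=\rho_b=1$ and
$$
y_i'=-g_ia_i+hb
$$
with constants $g_i>h>0$. We write $e_1,\ldots,e_m$ for the standard basis of $\R^m$.

\bigskip
\noindent{\bf Example 1 (pursuers on one side).}
Take $\T_i=\{y:y_i\le r\}$. For initial states with all $x_i>r$, these sets give the same hitting times as \eqref{target}. The controls $a_i\equiv1$ and $b\equiv1$ are optimal for the target $\T_i$, so
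$$
u_i(x)=\psi\Big(\frac{x_i-r}{g_i-h}\Big),\qquad x\notin\T .
$$
This function is smooth, and its gradient is a positive multiple of $e_i$. On the nonnegative orthant the Hamiltonian is affine, namely $H(x,p)=\sum_i(g_i-h)p_i-1$. Hence (C) holds with equality, and Theorem \ref{main} gives
$$
u(x)=\psi\Big(\min_i\frac{x_i-r}{g_i-h}\Big),\qquad x\notin\T .
$$

\medskip
\noindent{\bf Example 2 (pursuers on opposite sides).}
Take $m=2$, $g_1=g_2=g$, the targets \eqref{target}, and $x=(r+d,-r-d)$ with $d>0$. Then $u_1(x)=u_2(x)=\psi(d/(g-h))$. Under the control $a\equiv(1,-1)$ the difference $y_1-y_2$ decreases at rate $2g$, whatever the evader does, and it exceeds $2r$ until capture. Therefore
$$
u(x)\le\psi(d/g)<w(x),
$$
and the decomposition fails. So does (C): the gradients of $u_1$ and $u_2$ at $x$ are $\kappa e_1$ and $-\kappa e_2$ for some $\kappa>0$, and with equal weights the left side of \eqref{C} exceeds the right side by $h\kappa$. Thus (C) cannot be dropped from Theorem \ref{main}.

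\end{document}
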